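\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EQ}{\mathbb{E}_{\mathbb{Q}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\I}{\mathbf{I}}

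\title{\Large\bf Robustness of Quantum Filters for\\ Jump--Diffusion Stochastic Master Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether a quantum filter run with a slightly wrong model stays accurate for all time. We treat finite-dimensional jump--diffusion stochastic master equations with constant coefficients, without nondemolition, irreducibility or mixing assumptions. The wrong filter starts from a faithful state. Suppose first that every photon counter has a positive dark-count rate, which includes all purely diffusive measurements. We prove that if the exact filter is stable, that is, forgets its initial state, then any error of size $\epsilon$ in the operators of the model causes a mean state error $O(\epsilon+e^{-\gamma t})$ at every time $t$. Stability is necessary and the order $\epsilon$ is optimal. Without stability, the bound still holds on the observable space of the model. Dark counts cannot be dispensed with: we give a stable three-level system whose estimated state becomes orthogonal to the true one for a residual set of calibration errors. Such errors are rare in measure. For every stable filter and every analytic one-parameter family of errors of size $\epsilon$, the expected long-run average error is at most $y\epsilon$ outside a set of parameters of measure $O(e^{-cy})$.
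\end{abstract}

\section{Introduction}

The state of an open quantum system, conditioned on a continuous measurement record, obeys a stochastic master equation (SME)~\cite{Belavkin,BH}. Solving this equation along the observed record is called quantum filtering. It underlies measurement-based feedback and likelihood methods for parameter estimation~\cite{WM}. A filter needs two inputs that are never known exactly: the initial state and the model.

Errors in the initial state are well studied. The fidelity between the true and estimated states is a submartingale~\cite{APR}. The filter is \emph{stable}, meaning that it forgets its initial state, under observability~\cite{vH}, under nondegenerate quantum nondemolition (QND) measurements~\cite{BP}, and under purification for perfect detectors~\cite{BFPP}. In the last case an exponential rate was recently obtained in discrete time~\cite{BAGG}.

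An error in the model is more serious, because it acts at every instant. Liang, Xiao, Dong and Petersen~\cite{LXDP} proved that a jump--diffusion filter with moderately wrong couplings and efficiencies still selects the correct QND sector, and based an estimation scheme on this fact; see also~\cite{LA,LZGD}. Their proof uses explicit solutions, and requires both models to be QND for the same known decomposition. They leave general measurement schemes open. For general schemes, Tsang~\cite{Tsang} expressed the excess error of the predicted signal as a relative entropy, but this identity does not bound either quantity. For classical filters, bounds uniform in time have been proved under mixing or contraction hypotheses~\cite{CvH,CF,GACM}. Stable quantum filters need not have such properties. Pure states may remain pure, invariant subspaces may be present, and interference may cancel the weight that the wrong filter gives to the true state.

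In this work we treat general finite-dimensional SMEs with constant coefficients. Every operator of the estimated model may be wrong by $\epsilon$, and no structure of the true model has to be preserved. The estimated filter $\hat\rho_t$ starts from a faithful state. The answer depends on whether the photon counters have dark counts.

Our main result, Theorem~\ref{Thm:main}, assumes that each counter has a positive dark-count rate, however small. This is no restriction for homodyne or heterodyne detection. It shows that \emph{stability implies robustness}: if the exact filter $\rho_t$ is stable, then
\begin{equation}\label{Eq:intro}
\E\|\rho_t-\hat\rho_t\|_1\le C\big(\|\hat\rho_0^{-1}\|e^{-\gamma t}+\epsilon\big),\qquad t\ge0,
\end{equation}
where $C,\gamma>0$ depend only on the true model. The converse is immediate, and the order $\epsilon$ is optimal. If the filter is not stable, the bound still holds for every observable in the observable space of the model. These include the signals and intensities of all detectors, and the sector populations of~\cite{LXDP}.

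Without dark counts, stability does not imply robustness. Theorem~\ref{Thm:counter} gives a stable three-level system in which arbitrarily small errors in one rotation angle drive $\|\rho_t-\hat\rho_t\|_1$ to its maximal value. These errors form a residual set. On the other hand, Theorem~\ref{Thm:most} shows that for every stable filter the long-run average error is of order $\epsilon$ for most members, in the sense of Lebesgue measure, of any analytic one-parameter family of errors of size $\epsilon$.

Both positive results start from one inequality (Proposition~\ref{Prop:contraction}). It says that the error contracts, up to $O(\epsilon)$, unless the two filters predict different records. The difficulty is to exclude that the wrong filter is trapped far from the true state. With dark counts, we prove an anti-concentration estimate that is uniform over all nearby models, and use it to build a Lyapunov function from relative entropies. This function plays the role of the Margulis functions in the work of Avila, Eskin and Viana on Lyapunov exponents~\cite{AEV}. Without dark counts we complexify the parameter, following Herman's subharmonicity method~\cite{Herman}.

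Section~\ref{sec:model} introduces the model and proves the contraction inequality. Section~\ref{sec:dark} treats detectors with dark counts, and Section~\ref{sec:ideal} treats ideal counters. The anti-concentration estimate is proved in Appendix~\ref{sec:app}.

\medskip
\textbf{Notation.} We write $\mathfrak i$ for the imaginary unit and $[n]=\{1,\dots,n\}$. The Hilbert space $\HH$ has dimension $N<\infty$ and identity $\I$. Its Hermitian operators form $\mathcal B_*(\HH)$ and its density operators form $\cS(\HH)$. A state is faithful if it is invertible. The operator norm is $\|\cdot\|$ and the trace norm is $\|\cdot\|_1$. The positive constants $C,c$ may change from line to line. They depend on the true model and on the quantities fixed in each statement, but never on the estimated model or the initial states.

\section{Contraction properties of jump--diffusion quantum filters}\label{sec:model}

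\subsection{Stochastic master equations and model mismatch}

A \emph{model} $\sm$ is a list consisting of a Hamiltonian $H$, diffusive measurement operators $L_k$ ($k\in[N_D]$), jump operators $J_{k,l}$ ($k\in[N_J]$, $l\in[N_C]$), and unobserved noise operators $A_k$ ($k\in[N_P]$). By convention $J_{k,1}$ is a multiple of $\I$, possibly zero, and $\theta_k=\|J_{k,1}\|^2$ is the \emph{dark-count rate} of counter $k$. Put
\begin{align*}
&\cL(\rho)=-\mathfrak i[H,\rho]+\textstyle\sum_X\big(X\rho X^*-\tfrac12X^*X\rho-\tfrac12\rho X^*X\big),\\
&\cH_k(\rho)=L_k\rho+\rho L_k^*,\qquad \cJ_k(\rho)=\textstyle\sum_l J_{k,l}\rho J_{k,l}^*,
\end{align*}
where $X$ runs over all $L_k,J_{k,l},A_k$. Given the diffusive records $Y_k$ and the counting records $\sN_k$, the filter solves
\begin{align}
d\rho_t=\cL(\rho_{t-})dt&+\sum_k\big(\cH_k\rho_{t-}-\Tr(\cH_k\rho_{t-})\rho_{t-}\big)\big(dY_k-\Tr(\cH_k\rho_{t-})dt\big)\nonumber\\
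&+\sum_k\Big(\frac{\cJ_k\rho_{t-}}{\Tr\cJ_k\rho_{t-}}-\rho_{t-}\Big)\big(d\sN_k-\Tr(\cJ_k\rho_{t-})dt\big).\label{Eq:SME}
\end{align}
This contains the SME of~\cite{LXDP}. Square roots of the couplings, efficiencies and cross-talk coefficients are absorbed into $L_k$ and $J_{k,l}$, and undetected fractions are listed among the $A_k$.

We use the standard linear form of~\eqref{Eq:SME}, see~\cite{BH}. On the space of records, with natural filtration $(\cF_t)$, let $\Q$ make the $Y_k$ and $\sN_k$ independent Wiener and unit Poisson processes. The solution of
\[
d\Phi_{s,t}=\Big(\cL\,dt+\sum_k\cH_k\,dY_k+\sum_k(\cJ_k-\id)(d\sN_k-dt)\Big)\Phi_{s,t-},\qquad\Phi_{s,s}=\id,
\]
is completely positive and has $\Q$-mean $e^{(t-s)\cL}$. Write $\Phi_t=\Phi_{0,t}$. For the initial state $\rho$, the physical law $\PP^\rho$ has density $Z_t=\Tr\Phi_t\rho$ on $\cF_t$, and $\rho_t=\Phi_t\rho/Z_t$. The map $\rho\mapsto\PP^\rho$ extends linearly to $\mathcal B_*(\HH)$ and preserves order. The record after time $t$ has conditional law $\PP^{\rho_t}$ given $\cF_t$, and unconditional law $\PP^{e^{t\cL}\rho}$.

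The estimated model $\hat\sm$ is another list of the same length, and its objects carry a hat. The \emph{mismatch}
\[
\epsilon=\|\hat\sm-\sm\|
\]
is the largest norm of a difference of corresponding operators. Zero operators are allowed, so $\hat\sm$ may contain spurious channels; one of rate $\kappa$ counts as a mismatch of order $\sqrt\kappa$. The estimated filter is $\hat\rho_t=\hat\Phi_t\hat\rho_0/\hat Z_t$, with $\hat Z_t=\Tr\hat\Phi_t\hat\rho_0$, evaluated on the true record. If $\hat Z_t=0$, this filter has broken down, and we give every error its maximal value.

The pair $x_t=(\rho_t,\hat\rho_t)$ is a Markov process. For $x=(\rho,\hat\rho)$ we write $\E_x$ for expectation under $\PP^\rho$ with $x_0=x$. The Hellinger distance and the relative entropy of the two predicted records are given by
\[
h_t(x)^2=\EQ\big(Z_t^{1/2}-\hat Z_t^{1/2}\big)^2,\qquad D_t(x)=\E_x\log(Z_t/\hat Z_t).
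\]
They satisfy $h_t^2\le D_t$ and the chain rule $D_{s+t}(x)=D_s(x)+\E_xD_t(x_s)$.

We also need a dilation of $\Phi_t$. Add independent Wiener processes $B_k$, and give each click an independent uniform label $l\in[N_C]$. Starting from $K_0=\I$, let
\begin{equation}\label{Eq:K}
dK=\Big(G\,dt+\sum_kL_k\,dY_k+\sum_kA_k\,dB_k\Big)K,\qquad G=-\mathfrak iH-\frac12\sum_XX^*X+\frac{N_J}2,
\end{equation}
between clicks, and let $K\mapsto\sqrt{N_C}\,J_{k,l}K$ at a click of counter $k$ with label $l$. By It\^o's formula, $\Phi_t\sigma=\EQ[K_t\sigma K_t^*\mid\cF_t]$. Put $\Xi_t=\EQ[\|K_t-\hat K_t\|^2\mid\cF_t]^{1/2}$. The inequalities of Minkowski and Gronwall give
\begin{equation}\label{Eq:Xi}
\big|(\Tr E\Phi_t\sigma)^{1/2}-(\Tr E\hat\Phi_t\sigma)^{1/2}\big|\le\Xi_t,\qquad \EQ\Xi_t^2\le C_T\epsilon^2,
\end{equation}
for all states $\sigma$, all $0\le E\le\I$, $t\le T$ and $\epsilon\le1$.

\subsection{Stable spaces of observables}

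Fix a real subspace $\cO\subset\mathcal B_*(\HH)$ that contains $\I$ and is invariant under $\cL^*,\cH_k^*,\cJ_k^*$. It is then invariant under $\Phi_t^*$. No invariance under the estimated model is required. The largest choice is $\mathcal B_*(\HH)$. The smallest is the \emph{observable space} $\cO_{\min}$. For a QND model whose sectors are distinguishable, $\cO_{\min}$ is spanned by the sector projections.

Let $\rho_t^\circ$ be the filter of the true model started from $\I/N$.

\begin{assumption}[Stability on $\cO$]\label{asm:stable}
For all $\rho_0\in\cS(\HH)$ and $X\in\cO$, we have $\E^{\rho_0}|\Tr X(\rho_t-\rho^\circ_t)|\to0$ as $t\to\infty$.
\end{assumption}

The filter is called \emph{stable} if this holds for $\cO=\mathcal B_*(\HH)$. The next fact is essentially due to van Handel~\cite{vH}.

\begin{proposition}\label{Prop:obs}
Every model satisfies Assumption~\ref{asm:stable} for $\cO=\cO_{\min}$.
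\end{proposition}
\begin{proof}
Suppose that $\PP^\sigma=0$ for a Hermitian $\sigma$. The space of all $X$ for which $\Tr X\Phi_t\sigma$ vanishes identically in $t$, $\Q$-a.s., contains $\I$. By uniqueness of the semimartingale decomposition it is invariant under $\cH_k^*,\cJ_k^*,\cL^*$. Hence $\Tr X\sigma=0$ for all $X\in\cO_{\min}$. Since the dimension is finite, it follows that $|\Tr X\sigma|\le C_X\|\PP^\sigma\|_{\rm TV}$ for all such $X$ and all Hermitian $\sigma$. Finally $\PP^{\rho_0}\le N\PP^{\I/N}$, so the Blackwell--Dubins theorem~\cite{BD} gives $\|\PP^{\rho_t}-\PP^{\rho_t^\circ}\|_{\rm TV}\to0$ in $\PP^{\rho_0}$-probability.
\end{proof}

Call $E\in\cO$ an \emph{effect} if $0\le E\le\I$. We measure errors by the pseudometric
\[
\sd(\rho,\sigma)=\sup_{E\text{ effect}}\big|(\Tr E\rho)^{1/2}-(\Tr E\sigma)^{1/2}\big|\le1,\qquad \sd_t=\sd(\rho_t,\hat\rho_t).
\]
Taking $E=(\I+X/\|X\|)/2$ shows that
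\begin{equation}\label{Eq:lin}
|\Tr X(\rho-\sigma)|\le4\|X\|\,\sd(\rho,\sigma),\qquad X\in\cO.
\end{equation}
In particular $\|\rho-\sigma\|_1\le4\sd(\rho,\sigma)$ when $\cO=\mathcal B_*(\HH)$. We shall use the elementary inequality
\begin{equation}\label{Eq:elem}
\Big|\sqrt{a/z}-\sqrt{a'/z'}\Big|\le z^{-1/2}\Big(|\sqrt a-\sqrt{a'}|+\sqrt{a'/z'}\,|\sqrt z-\sqrt{z'}|\Big),\qquad a,a'\ge0,\ z,z'>0.
\end{equation}

\subsection{Contraction up to a prediction error}

In the following, $L^q$ norms refer to $\E_x$.

\begin{lemma}\label{Lemma:apriori}
For all $x$ and $t\le T$,
\[
h_t(x)\le\sqrt N\,\sd(x)+C_T\epsilon,\qquad\|\sd_t\|_{L^2}\le2\sqrt N\,\sd(x)+C_T\epsilon.
\]
\end{lemma}
\begin{proof}
We may assume $\epsilon\le1$. Put $M=\Phi_t^*\I$, so that $\EQ\|M\|\le\EQ\Tr M=N$. For an effect $E$, the operator $M_E=\Phi_t^*E$ lies in $\cO$ and $0\le M_E\le M$. By~\eqref{Eq:Xi},
\[
\big|(\Tr E\Phi_t\rho)^{1/2}-(\Tr E\hat\Phi_t\hat\rho)^{1/2}\big|\le\|M\|^{1/2}\sd(x)+\Xi_t.
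\]
The case $E=\I$ gives the first bound. By~\eqref{Eq:elem} we also get $Z_t^{1/2}\sd_t\le2(\|M\|^{1/2}\sd(x)+\Xi_t)$; when $\hat Z_t=0$ this follows from the case $E=\I$. Now take $L^2(\Q)$ norms.
\end{proof}

\begin{proposition}[Contraction inequality]\label{Prop:contraction}
Under Assumption~\ref{asm:stable}, for each $q\in[1,2)$ there are $T,C>0$ such that, for all $\hat\sm$ and $x$,
\begin{equation}\label{Eq:contraction}
\|\sd_T\|_{L^q}\le\tfrac12\sd(x)+C\epsilon+\big(4h_T(x)^2\big)^{1/q}.
\end{equation}
\end{proposition}
\begin{proof}
Assume $\epsilon\le1$ and keep the preceding notation, with $t=T$. Put $\pi_E=\Tr E\rho_T^\circ$ and $\Delta_E=M_E-\pi_EM\in\cO$, with $\Delta_E=0$ if $M=0$. For every state $\rho_0$,
\[
\EQ|\Tr\Delta_E\rho_0|=\E^{\rho_0}|\Tr E(\rho_T-\rho_T^\circ)|\longrightarrow0\qquad(T\to\infty).
\]
Since $\Tr\Delta_E\rho_0$ is bilinear in $(E,\rho_0)$, the variable $\Delta=\sup_E\|\Delta_E\|$ satisfies $\EQ\Delta\to0$. For $\kappa,\delta\in(0,1)$ define
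\[
\mathcal G=\{Z_T\ge16\kappa\|M\|,\ \Delta\le\delta\|M\|\},\qquad\mathcal A=\{\hat Z_T\ge Z_T/4\}.
\]
As $Z_T\le\|M\|$, we have $\PP^\rho(\mathcal G^c)\le16\kappa N+\delta^{-1}\EQ\Delta$. Also $\PP^\rho(\mathcal A^c)\le4h_T(x)^2$. We claim that
\begin{equation}\label{Eq:claim}
\sd_T\le6\delta^{1/2}\kappa^{-3/2}\sd(x)+4\Xi_TZ_T^{-1/2}\qquad\text{on }\mathcal G\cap\mathcal A.
\end{equation}

We may suppose that $4\Xi_T\le Z_T^{1/2}$. Put $z=Z_T$, $z'=\Tr\Phi_T\hat\rho$ and $\rho'=\Phi_T\hat\rho/z'$. By~\eqref{Eq:Xi}, $z'\ge z/16\ge\kappa\|M\|$. By~\eqref{Eq:Xi} and~\eqref{Eq:elem}, $\sd(\hat\rho_T,\rho')\le2\Xi_T\hat Z_T^{-1/2}\le4\Xi_TZ_T^{-1/2}$.

It remains to bound $\sd(\rho_T,\rho')$. Multiply $\Phi_T$ by a scalar so that $\|M\|=1$, and hence $z,z'\in[\kappa,1]$. For an effect $E$, let $f=(\Tr E\rho_T)^{1/2}$ and $f'=(\Tr E\rho')^{1/2}$. Then $f^2=\pi_E+\Tr(\Delta_E\rho)/z$ and $f'^2=\pi_E+\Tr(\Delta_E\hat\rho)/z'$. From~\eqref{Eq:lin} and $|z-z'|\le2\sd(x)$ we obtain
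\[
|f^2-f'^2|\le6\delta\kappa^{-2}\sd(x).
\]
If $\pi_E\ge2\delta/\kappa$, then $f^2\ge\delta/\kappa$, so $|f-f'|\le6\delta^{1/2}\kappa^{-3/2}\sd(x)$. Otherwise $\|M_E\|\le3\delta/\kappa$. In that case~\eqref{Eq:elem} gives $|f-f'|\le2\kappa^{-1}\|M_E\|^{1/2}\sd(x)$, which implies the same bound. This proves~\eqref{Eq:claim}.

On $\mathcal A^c$ we use $\sd_T\le1$, and on $\mathcal G^c$ we use H\"older's inequality and Lemma~\ref{Lemma:apriori}. Since $\E_x[\Xi_T^2/Z_T]\le C_T\epsilon^2$, we get
\[
\|\sd_T\|_{L^q}\le\Big(6\delta^{1/2}\kappa^{-3/2}+2\sqrt N\,\PP^\rho(\mathcal G^c)^{\frac1q-\frac12}\Big)\sd(x)+C_T\epsilon+(4h_T^2)^{1/q}.
\]
Choose $\kappa$ small, then $\delta$ small, then $T$ large.
\end{proof}

Multiplying $H$ by $T$ and the other operators by $\sqrt T$ changes the unit of time. It changes $\epsilon$ by a bounded factor and preserves the filters and the divergences $h,D$. Once $q$ is fixed, we may therefore assume that $T=1$.

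\section{Uniform robustness in the presence of dark counts}\label{sec:dark}

\begin{assumption}[Dark counts]\label{asm:dark}
The true model has $\theta_k>0$ for all $k\in[N_J]$. This holds trivially if $N_J=0$.
\end{assumption}

\begin{theorem}[Stability implies robustness]\label{Thm:main}
Let Assumptions~\ref{asm:stable} and~\ref{asm:dark} hold, and let $p\in[1,2)$. There are $C,\gamma>0$, depending only on $\sm,\cO,p$, such that for every estimated model $\hat\sm$, every $\rho_0$ and every faithful $\hat\rho_0$,
\begin{equation}\label{Eq:main}
\E^{\rho_0}\sd(\rho_t,\hat\rho_t)^p\le C\big(\|\hat\rho_0^{-1}\|e^{-\gamma t}+\epsilon^p\big),\qquad t\ge0.
\end{equation}
\end{theorem}

\begin{corollary}
Let Assumption~\ref{asm:dark} hold.
\begin{enumerate}
\item The filter is stable if and only if there are $C,\gamma>0$ such that~\eqref{Eq:intro} holds for all $\hat\sm$, $\rho_0$ and faithful $\hat\rho_0$.
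\item Whether or not the filter is stable, all $X\in\cO_{\min}$ satisfy
\[
\E^{\rho_0}|\Tr X(\rho_t-\hat\rho_t)|\le C\|X\|\big(\|\hat\rho_0^{-1}\|e^{-\gamma t}+\epsilon\big).
\]
\end{enumerate}
\end{corollary}

The corollary follows from~\eqref{Eq:lin} and Proposition~\ref{Prop:obs}; for the converse in the first item take $\hat\sm=\sm$.

We turn to the proof of the theorem. Fix $q\in(p,2)$, and choose the unit of time so that~\eqref{Eq:contraction} holds with $T=1$. Since $\sd\le1$, we may assume that $\epsilon$ is below any fixed threshold. In particular $\hat\theta_k\ge\theta$ for a fixed $\theta\in(0,1]$. For a state $\sigma$, the process $\Tr\hat\Phi_t\sigma$ is then a stochastic exponential with bounded coefficients and jump factors in $[\theta,C]$. Hence
\begin{equation}\label{Eq:moments}
\EQ(\Tr\hat\Phi_t\sigma)^a\le e^{C_at},\qquad a\in\mathbb R.
\end{equation}
Every estimate for $\hat\sm$ applies in particular to $\sm$.

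\subsection{Regularity of the relative entropy}

Call a time interval \emph{rich} if every word of length less than $n_0$ in the alphabet $[N_J]$ is a subsequence of the sequence of counters that click in it. Here $n_0$ depends only on $N$ and $N_J$, and is fixed in Appendix~\ref{sec:app}. Let $\mathcal R_j$ be the event that $(j-1,j]$ is rich. If $N_J=0$, this event is certain. The following estimate is proved in the appendix.

\begin{proposition}[Uniform anti-concentration]\label{Prop:anti}
For all small $\epsilon$, all positive definite $M$, all states $\sigma$ and all integers $j\ge1$,
\[
\EQ\bigg[\Big(\frac{\Tr Me^{j\hat\cL}\sigma}{\Tr M\hat\Phi_j\sigma}\Big)^{c}\,\mathbf 1_{\mathcal R_j}\bigg]\le C^j.
\]
\end{proposition}

We use the structure theory of finite-dimensional Lindblad semigroups~\cite{BN,Wolf} in the following form. There are stationary states $\omega_1,\dots,\omega_{\mathbf j}$ with orthogonal supports $\HH_1,\dots,\HH_{\mathbf j}$ such that $e^{t\cL}\rho\to\omega_i$ for all $\rho\in\cS(\HH_i)$. If $\Pi$ projects onto $\bigoplus_i\HH_i$, then $\Tr(\Pi^\perp e^{t\cL}\rho)\to0$ for all states $\rho$. In finite dimension both limits are attained exponentially fast.

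Fix $i$, and write $\omega=\omega_i$ and $\mathcal X=\cS(\HH_i)\times\cS(\HH)$. For $\rho\in\cS(\HH_i)$ we have
\begin{equation}\label{Eq:mix}
\rho\le C\omega,\qquad\pm(e^{t\cL}\rho-\omega)\le Ce^{-ct}\omega.
\end{equation}
The process $x_t$ stays in $\mathcal X$, because the mean of $\rho_t$ is supported in $\HH_i$.

The next lemma says that discarding the first unit of the record has a bounded effect on the estimated log-likelihood, however long the record is.

\begin{lemma}\label{Lemma:delete}
For a state $\sigma$ and an integer $m\ge1$, put
\[
\xi_m(\sigma)=\log\Tr\hat\Phi_{m}\sigma-\log\Tr\hat\Phi_{1,m}e^{\hat\cL}\sigma.
\]
Then $\E^\rho e^{c|\xi_m(\sigma)|}\le C$ for all $\rho\in\cS(\HH_i)$, uniformly in $m$ and $\sigma$.
\end{lemma}
\begin{proof}
Let $2\le j\le m$. Given $\cF_j$, the later record has law $\PP^{\rho_j}\le C\PP^\omega$. At the cost of a factor $C$ in probabilities, we may therefore take it independent of $\cF_j$. We then condition on it, which fixes $M=\hat\Phi_{j,m}^*\I>0$. Now $\xi_m=\log U-\log U'$, where
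\[
U=\frac{\Tr M\hat\Phi_j\sigma}{\Tr Me^{j\hat\cL}\sigma},\qquad U'=\frac{\Tr M\hat\Phi_{1,j}e^{\hat\cL}\sigma}{\Tr Me^{j\hat\cL}\sigma}.
\]
Both variables have $\Q$-mean one, and Proposition~\ref{Prop:anti} bounds their negative moments on $\mathcal R_j$. By~\eqref{Eq:moments}, $\PP^\rho(\mathcal A)\le C^j\Q(\mathcal A)^{1/2}$ for $\mathcal A\in\cF_j$. Hence
\[
\PP^\rho(\mathcal R_j,\ |\xi_m|>y)\le C^je^{-cy}.
\]
By~\eqref{Eq:moments} with $a=-1$ and the Cauchy--Schwarz inequality, $\PP^\rho(\mathcal R_j\mid\cF_{j-1})\ge c$. Thus, for $2\le n\le m$,
\[
\PP^\rho(|\xi_m|>y)\le(1-c)^{n-1}+C^ne^{-cy}.
\]
This also holds for $n>m$, since~\eqref{Eq:moments} gives $\E^\rho e^{|\xi_m|}\le C^m$. Take $n=2+\lfloor\eta y\rfloor$ with $\eta>0$ small.
\end{proof}

\begin{lemma}\label{Lemma:harnack}
For $x\in\mathcal X$ and $m\ge1$,
\[
D_{m-1}(x_1)=D_m(x)-D_1(x)+\zeta,\qquad\E_x\zeta=0,\qquad\E_xe^{c|\zeta|}\le C,
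\]
with constants independent of $m$ and $x$.
\end{lemma}
\begin{proof}
The chain rule shows that $\zeta=D_{m-1}(x_1)-\E_xD_{m-1}(x_1)$. Put $g_m(\rho,\sigma)=\E^\rho\log\Tr\hat\Phi_m\sigma$. Telescoping writes $\log\Tr\hat\Phi_m\sigma$ as the sum over $0\le k<m$ of $\xi_{m-k}(e^{k\hat\cL}\sigma)$, evaluated on the record after time $k$. That record has law $\PP^{e^{k\cL}\rho}$. Lemma~\ref{Lemma:delete} and~\eqref{Eq:mix} therefore give
\begin{equation}\label{Eq:g}
|g_m(\rho,\sigma)-g_m(\omega,\sigma)|\le C\sum_{k<m}e^{-ck}\,\E^\omega|\xi_{m-k}(e^{k\hat\cL}\sigma)|\le C,\qquad\rho\in\cS(\HH_i).
\end{equation}
By the Markov property,
\[
\E_x[\xi_m(\hat\rho)\mid\cF_1]=\log\hat Z_1+g_{m-1}(\rho_1,\hat\rho_1)-g_{m-1}(\rho_1,e^{\hat\cL}\hat\rho).
\]
The left side and $\log\hat Z_1$ have uniformly bounded exponential moments. By~\eqref{Eq:g}, the last term is within $C$ of a deterministic number. So $g_{m-1}(\rho_1,\hat\rho_1)$ differs from a deterministic number by a variable with a uniformly bounded exponential moment. The same is true of the corresponding quantity with $\hat\sm=\sm$ and $\hat\rho=\rho$. The difference of these two quantities is $D_{m-1}(x_1)$.
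\end{proof}

\subsection{Construction of a Lyapunov function}

By~\eqref{Eq:contraction}, Lemma~\ref{Lemma:apriori} and $2/q>1$, there is $r\in(0,1)$ such that
\begin{equation}\label{Eq:near}
\|\sd_1\|_{L^q}\le\tfrac34\sd(x)+C\epsilon\qquad\text{if }\sd(x)\le r.
\end{equation}
Choose $C_1$ with $(4y)^{1/q}\le r/8+C_1y$ for all $y\ge0$. For small $\epsilon$, inequality~\eqref{Eq:contraction} and $h_1^2\le D_1$ also give
\begin{equation}\label{Eq:far}
\E_x\sd_1\le\sd(x)-r/4+C_1D_1(x)\qquad\text{if }\sd(x)>r.
\end{equation}

The next lemma rules out permanent traps.

\begin{lemma}\label{Lemma:growth}
For each $\delta>0$ there are $\epsilon_\delta,C_\delta>0$ such that $D_m(x)\le C_\delta+\delta m$ for all $m$, all $\epsilon\le\epsilon_\delta$ and all $x\in\mathcal X$ with $\sd(x)\le r$.
\end{lemma}
\begin{proof}
The Cauchy--Schwarz inequality,~\eqref{Eq:moments} and Lemma~\ref{Lemma:apriori} give, for every $x$,
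\begin{equation}\label{Eq:D1}
D_1(x)\le\EQ\big[(Z_1-\hat Z_1)\log(Z_1/\hat Z_1)\big]\le Ch_1(x)\le C(\sd(x)+\epsilon).
\end{equation}
Let $b_m=\sup\{D_m(x):x\in\mathcal X,\ \sd(x)\le r\}$. This sequence is nondecreasing, and $b_m\le Cm$.

Fix $n\ge2$ and $x\in\mathcal X$ with $\sd(x)\le r$. Put $\tau=n\wedge\min\{k\ge1:\sd_k>r\}$. Summing~\eqref{Eq:near} up to $\tau$ yields
\[
\E_x\sd_\tau+\frac14\E_x\sum_{k<\tau}\sd_k\le\sd(x)+Cn\epsilon.
\]
The sum contains $\sd(x)$. For $\epsilon\le c/n$ we thus have $\E_x\sd_\tau\le7r/8$, so $\tau=n$ with probability at least $1/8$. Together with~\eqref{Eq:D1}, the same display gives $\E_x\sum_{k<\tau}D_1(x_k)\le C$.

Let $m\ge n$. By Lemma~\ref{Lemma:harnack}, $\sum_{l<k}D_1(x_l)+D_{m-k}(x_k)$ is a martingale whose increments $\zeta_k$ satisfy $\E_x\max_{k\le n}|\zeta_k|\le C\log n$. Stop it at $\tau$ and separate the last increment. Since $\sd(x_{\tau-1})\le r$,
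\[
D_m(x)\le C+\E_x\big[D_{m-\tau+1}(x_{\tau-1})+\zeta_\tau\big]\le C\log n+\tfrac78b_m+\tfrac18b_{m-n+1}.
\]
Taking the supremum over $x$ gives $b_m\le b_{m-n+1}+8C\log n$, with $C$ independent of $n$. Hence $b_m\le Cn+8Cm\log n/(n-1)$ for all $m$. Choose $n$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:main}]
\emph{Step 1: return from large errors.} Put $\delta=r/(16C_1)$ and assume $\epsilon\le\epsilon_\delta$. On $\mathcal X$ define
\[
\Theta_m(x)=D_m(x)+\sd(x)/C_1-2\delta m,\qquad V(x)=\sum_{m\ge0}e^{\beta\Theta_m(x)}\in[1,\infty].
\]
By the chain rule, $\E_x\Theta_m(x_1)\le\Theta_{m+1}(x)+C$ for all $x$. If $\sd(x)>r$, then~\eqref{Eq:far} improves this to $\E_x\Theta_m(x_1)\le\Theta_{m+1}(x)-2\delta$. By Lemma~\ref{Lemma:harnack}, for small $\beta>0$,
\[
\E_xe^{\beta\Theta_m(x_1)}\le\exp\big(\beta\,\E_x\Theta_m(x_1)+C\beta^2\big).
\]
Fix such a $\beta\le1$ with $C\beta\le\delta$. Summing over $m$, and using Lemma~\ref{Lemma:growth} for the second bound, we get
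\begin{equation}\label{Eq:V}
\E_xV(x_1)\le e^{-\beta\delta}V(x)\quad\text{if }\sd(x)>r,\qquad\E_xV(x_1)\le C_2\quad\text{if }\sd(x)\le r.
\end{equation}
If $\hat\rho$ is faithful, then $\rho\le\|\hat\rho^{-1}\|\hat\rho$, so $D_m(\rho,\hat\rho)\le D_m(\rho,\rho)+\log\|\hat\rho^{-1}\|$. Lemma~\ref{Lemma:growth} then gives $V(\rho,\hat\rho)\le C\|\hat\rho^{-1}\|$.

\emph{Step 2: initial pairs in $\mathcal X$.} Choose $0<\alpha\le1-p/q$ with $C_2^\alpha\le7/6$, and put
\[
W(x)=\min\{\sd(x),r\}^p\,V(x)^\alpha.
\]
If $\sd(x)>r$, Jensen's inequality and~\eqref{Eq:V} give $\E_xW(x_1)\le e^{-\alpha\beta\delta}W(x)$. If $\sd(x)\le r$, H\"older's inequality,~\eqref{Eq:near} and convexity give
\[
\E_xW(x_1)\le\|\sd_1\|_{L^q}^p\,\big(\E_xV(x_1)\big)^\alpha\le\tfrac76\big(\tfrac34\sd(x)+C\epsilon\big)^p\le\tfrac78W(x)+C\epsilon^p.
\]
So $\E_xW(x_1)\le e^{-\gamma}W(x)+C\epsilon^p$ on $\mathcal X$, for some $\gamma>0$. Since $\sd^p\le r^{-p}W$, iteration proves~\eqref{Eq:main} for $\rho_0\in\cS(\HH_i)$ and integer $t$. Lemma~\ref{Lemma:apriori} extends it to all $t$.

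\emph{Step 3: arbitrary initial states.} Fix $t$ and put $\eta=e^{-\gamma t/2}$. Let $\rho'_t$ be the filter of the true model started from $\rho_0'=(1-\eta)\rho_0+\eta\I/N$. As $\sd(\rho_0,\rho_0')\le\sqrt\eta$, Lemma~\ref{Lemma:apriori} with zero mismatch gives $\E^{\rho_0}\sd(\rho_t,\rho_t')^2\le4N\eta$.

The variable $F=\sd(\rho'_t,\hat\rho_t)^p\le1$ is a function of the record. Under $\PP^{\omega_i}$, compare each of its arguments with the true filter started from $\omega_i$. Step~2 gives
\[
\E^{\omega_i}F\le C\big((\eta^{-1}+\|\hat\rho_0^{-1}\|)e^{-\gamma t}+\epsilon^p\big).
\]
Moreover $\rho_0\le2\Pi\rho_0\Pi+2\Pi^\perp\rho_0\Pi^\perp\le C\sum_i\omega_i+2\Pi^\perp\rho_0\Pi^\perp$. It follows that
\begin{equation}\label{Eq:transient}
\E^{\rho_0}\sd_t^p\le C\big(\|\hat\rho_0^{-1}\|e^{-\gamma t/4}+\epsilon^p+\Tr\Pi^\perp\rho_0\big).
\end{equation}

To remove the last term, let $K^0$ solve $dK^0=(\hat G\,dt+\sum_k\hat L_k\,dY_k)K^0$ with $K^0_0=\I$. Let $\mathsf n_u$ be the number of clicks up to time $u$. At clicks we have $\hat\cJ_k\sigma\ge\theta\sigma$, and between clicks we average~\eqref{Eq:K} over the $B_k$ and apply Jensen's inequality. This gives $\hat\Phi_u\hat\rho_0\ge\theta^{\mathsf n_u}K_u^0\hat\rho_0(K_u^0)^*$. The inverse of $K^0$ solves a linear equation with bounded coefficients. By H\"older's inequality and~\eqref{Eq:moments},
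\[
\E^{\rho_0}\|\hat\rho_u^{-1}\|\le Ce^{Cu}\|\hat\rho_0^{-1}\|.
\]
Also $\E^{\rho_0}\Tr\Pi^\perp\rho_u\le Ce^{-cu}$. Apply~\eqref{Eq:transient} on $[u,t]$, conditionally on $\cF_u$, with $u/t$ a small constant. This proves~\eqref{Eq:main} with a smaller $\gamma$.
\end{proof}

\begin{remark}[Sharpness]
Consider the stable QND qubit with $L=\frac12|1\rangle\langle1|$, $H=A=0$ and $\rho_0=|0\rangle\langle0|$. Its record $Y$ is a Wiener process. Let $\hat\rho_0=\I/2$.

If $\hat L=RLR^*$, with $R$ the rotation by a small angle $\phi$, then $\hat\rho_t\to R\rho_0R^*$. The mismatch and the limiting trace-norm error both have order $\phi$. So the linear term in~\eqref{Eq:intro} is optimal.

If instead only $A$ is changed, to $\hat A=\epsilon(|0\rangle\langle1|+|1\rangle\langle0|)$, then $v=\langle1|\hat\rho_t|1\rangle/\langle0|\hat\rho_t|0\rangle$ solves $dv=\epsilon^2(1-v^2)dt+v\,dY$. This diffusion is ergodic, with density proportional to $v^{-2}\exp(-2\epsilon^2(v+1/v))$. The normalized density is at least $c\epsilon^2v^{-2}$ on $[\epsilon^2,1]$. Since $\sd_t^2\ge v/(1+v)$, we get $\liminf_t\E\,\sd_t^2\ge c\epsilon^2\log(1/\epsilon)$. So Theorem~\ref{Thm:main} fails for $p=2$.
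\end{remark}

\section{Robustness for ideal photon counters}\label{sec:ideal}

We now drop Assumption~\ref{asm:dark}. The estimated model may then give probability zero to an event that occurs.

\subsection{Robustness to most mismatches}

An \emph{analytic family of size} $\epsilon\in(0,1]$ is a family of models $(\sm_s)_{s\in[0,1]}$ with $\sm_0=\sm$, whose operators extend holomorphically to $|z|<3$ and satisfy $\|\sm_z-\sm\|\le\epsilon$ there. An example is the segment from $\sm$ to any model at distance at most $\epsilon/3$.

\begin{theorem}[Robustness outside a small set]\label{Thm:most}
Let Assumption~\ref{asm:stable} hold. There are $C,c>0$, depending only on $\sm$ and $\cO$, with the following property. Take an analytic family of size $\epsilon$, a state $\rho_0$ and a faithful state $\hat\rho_0$. For the estimated model $\hat\sm=\sm_s$, put
\[
\mathsf e(s)=\E^{\rho_0}\Big[\limsup_{t\to\infty}\frac1t\int_0^t\sd(\rho_u,\hat\rho_u)\,du\Big].
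\]
Then, for every $y>0$, we have $\mathsf e(s)\le y\epsilon$ for all $s\in[0,1]$ outside a set of measure at most $Ce^{-cy}$.
\end{theorem}
\begin{proof}
Choose the unit of time so that~\eqref{Eq:contraction} holds with $q=T=1$. Write $D_n^s$ for $D_n(x_0)$ with $\hat\sm=\sm_s$, and put $\underline D(s)=\liminf_nD_n^s/n$.

\emph{Step 1: the entropy rate.} Define $K^z$ as in~\eqref{Eq:K} from the operators of $\sm_z$, with
\[
G_z=-\mathfrak iH_z-\tfrac12\textstyle\sum_XX_{\bar z}^*X_z+N_J/2.
\]
By Picard iteration, $z\mapsto K_n^z$ is holomorphic with values in $L^2(\Q)$. Therefore
\[
\hat Z_n(z)=\EQ\big[\Tr K_n^z\hat\rho_0(K_n^{\bar z})^*\,\big|\,\cF_n\big]
\]
is holomorphic with values in $L^1(\Q)$. At $z=s\in[0,1]$ it is the likelihood of $\sm_s$. The operator $G_z+G_z^*+\sum_XX_z^*X_z-N_J$ has norm at most $C\epsilon$. It\^o's formula gives $\EQ\|K_n^z\psi\|^2\le e^{C\epsilon n}$ for unit vectors $\psi$, and so $\EQ|\hat Z_n(z)|\le e^{C\epsilon n}$.

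By Cauchy's estimates, the Taylor series of $\hat Z_n$ defines a version that is almost surely holomorphic, with $\Q$-integrable supremum on each smaller disc. Hence
\[
u_n(z)=\E^{\rho_0}\log|\hat Z_n(z)/Z_n|
\]
is subharmonic. It satisfies $u_n(s)=-D_n^s$ and $u_n(0)\ge-\log\|\hat\rho_0^{-1}\|$. By Jensen's inequality, $u_n\le C\epsilon n$. For large $n$, the function $v=(u_n-C\epsilon n)/(2C\epsilon n)$ thus has $v\le0$ on $|z|<3$ and $v(0)\ge-1$.

Such a function obeys Cartan's estimate $\Leb\{s\in[0,1]:v(s)<-y\}\le Ce^{-cy}$, with absolute constants. Indeed, the Riesz decomposition and Harnack's inequality give
\[
-v(s)\le C+\int\log\frac{3}{|s-w|}\,d\mu(w),\qquad s\in[0,1],
\]
with a measure $\mu$ on $|w|\le2$ of mass at most $C$. Jensen's inequality then gives $\int_0^1e^{-cv}ds\le C$. By Fatou's lemma we conclude that
\begin{equation}\label{Eq:cartan}
\Leb\{s\in[0,1]:\underline D(s)>y\epsilon\}\le Ce^{-cy}.
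\end{equation}

\emph{Step 2: a pathwise rate.} Fix $s$ with $\underline D(s)<\infty$. Then all $D_n^s$ are finite, and the filter almost surely never breaks down. Let $\mathcal E$ be the event that $n^{-1}\log\|\Phi_nX\|_1$ and $n^{-1}\log\|\hat\Phi_nX\|_1$ converge in $[-\infty,\infty)$ for every $X$. The multiplicative ergodic theorem~\cite{Ruelle} gives such limits for any stationary sequence of matrices with integrable $\log^+$ norm. So $\PP^{\bar\rho}(\mathcal E)=1$ whenever $e^{\cL}\bar\rho=\bar\rho$.

If $\mathcal E$ holds for the record after time $k$, it holds for the whole record. Thus $\PP^{\rho_0}(\mathcal E)\ge\PP^{e^{k\cL}\rho_0}(\mathcal E)$, and Ces\`aro averaging in $k$ gives $\PP^{\rho_0}(\mathcal E)=1$. The limit of $n^{-1}\log Z_n$ is nonnegative, because $1/Z_n$ is a supermartingale. Hence $\lambda=\lim_nn^{-1}\log(Z_n/\hat Z_n)$ exists. By the maximal inequality for the supermartingale $\hat Z_n/Z_n$, the logarithm of its supremum is integrable. Fatou's lemma now gives $\E^{\rho_0}\lambda\le\underline D(s)$.

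\emph{Step 3: the state error.} We have $\E_x(\hat Z_1/Z_1)^{1/2}=1-h_1(x)^2/2$. Therefore
\[
(\hat Z_n/Z_n)^{1/2}\exp\Big(\frac12\sum_{k<n}h_1(x_k)^2\Big)
\]
is a nonnegative supermartingale. It is almost surely bounded, so $\limsup_nn^{-1}\sum_{k<n}h_1(x_k)^2\le\lambda$. By~\eqref{Eq:contraction},
\[
\E^{\rho_0}[\sd_{k+1}\mid\cF_k]\le\tfrac12\sd_k+C\epsilon+4h_1(x_k)^2.
\]
The strong law for bounded martingale differences yields $\limsup_nn^{-1}\sum_{k<n}\sd_k\le C\epsilon+8\lambda$. By Lemma~\ref{Lemma:apriori}, the conditional mean of $\int_k^{k+1}\sd_u\,du$ given $\cF_k$ is at most $C(\sd_k+\epsilon)$. A second use of the strong law gives $\mathsf e(s)\le C(\epsilon+\underline D(s))$. The theorem follows from~\eqref{Eq:cartan}.
\end{proof}

\subsection{Failure of robustness for a residual set of mismatches}

The example below combines a rotation with projections. The same mechanism is known to produce infinite entropy production for repeated measurements~\cite{BCJP} and discontinuous Lyapunov exponents for singular matrices~\cite{DDGK}.

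Let $\HH$ have basis $|0\rangle,|1\rangle,|2\rangle$, and put $P=|2\rangle\langle2|$. Let $R_\phi$ rotate the plane spanned by $|0\rangle,|1\rangle$ through the angle $\phi$, and fix $|2\rangle$. The model $\sm(\phi)$ has $H=0$ and only three channels. These are ideal counters, $\cJ_k\rho=J_k\rho J_k^*$, with
\[
J_1=\tfrac1{\sqrt2}R_\phi,\qquad J_2=\tfrac1{\sqrt2}|0\rangle\langle0|+\tfrac12P,\qquad J_3=\tfrac1{\sqrt2}|0\rangle\langle1|+\tfrac12P.
\]

\begin{theorem}[A stable filter that is not robust]\label{Thm:counter}
The filter of $\sm=\sm(\pi/4)$ is stable. There is a dense $G_\delta$ set of angles $\hat\phi\in\mathbb R$ such that, for $\hat\sm=\sm(\hat\phi)$, $\rho_0=|0\rangle\langle0|$ and every faithful $\hat\rho_0$, the estimated filter never breaks down and
\[
\lim_{t\to\infty}\|\rho_t-\hat\rho_t\|_1=2,\qquad\PP^{\rho_0}\text{-a.s.}
\]
\end{theorem}
\begin{proof}
Since $\sum_kJ_k^*J_k=\I$, clicks occur at total rate one, and the filter is constant between them. All $J_k$ commute with $P$. Split the record into cycles, each consisting of $n\ge0$ clicks of counter~1 followed by one click of counter 2 or~3. From $|0\rangle$, the two cycles with a given $n$ have probabilities $2^{-n-1}\cos^2n\phi$ and $2^{-n-1}\sin^2n\phi$, and both end in $|0\rangle$. From $|2\rangle$, each has probability $2^{-n-2}$.

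Let $\mathcal A$ be the event that two consecutive clicks of counter~3 occur infinitely often. Since $J_3^2$ vanishes on the plane, $\PP^\rho(\mathcal A)=\Tr P\rho$. By martingale convergence and $\PP^{\rho_0}\le3\PP^{\I/3}$, both $\Tr P\rho_t$ and $\Tr P\rho_t^\circ$ tend to $\mathbf 1_{\mathcal A}$, for any $\rho_0$. After the first cycle, the blocks of $\rho_t$ and $\rho^\circ_t$ in the plane are multiples of the same rank-one projection. Hence $\rho_t-\rho_t^\circ\to0$, which proves stability.

Now let $\hat\phi$ satisfy $|\sin n\hat\phi|<\exp(-2^n)$ for infinitely many odd $n$. These angles form a $G_\delta$ set. It is dense, since it contains $\pi a/b$ for all integers $a$ and odd $b$. The weight of $\hat\rho_0$ on $|2\rangle$ keeps $\hat Z_t$ positive.

The odds $\Tr(P^\perp\hat\rho_t)/\Tr(P\hat\rho_t)$ are unchanged by clicks of counter~1. Each cycle after the first multiplies them by $2\cos^2n\hat\phi$ or $2\sin^2n\hat\phi$. For $\rho_0=|0\rangle\langle0|$ these factors are independent, identically distributed and at most~2. For odd $n$, the second factor occurs with probability $2^{-n-2}$. By the choice of $\hat\phi$, the logarithm of the factor has mean $-\infty$. So the odds tend to zero and $\hat\rho_t\to P$, while $\rho_t$ stays orthogonal to $P$.
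\end{proof}

\section{Conclusion}

For finite-dimensional SMEs with constant coefficients, whose detectors are diffusive or have dark counts, stability of the filter is equivalent to a mean error that is linear in the model mismatch, up to an exponentially decaying transient. With ideal counters, the linear bound survives in time average for most members of an analytic family, but it can fail completely on a residual set.

Our constants depend on the true model and are not explicit. We have not treated coefficients that depend on the record through feedback. It also remains open whether Assumption~\ref{asm:dark} can be weakened to the condition $\cJ_k^*\I>0$.

\appendix
\section{Anti-concentration of the linear propagator}\label{sec:app}

We prove Proposition~\ref{Prop:anti}, omitting hats. All maps act on the real space $\mathcal B_*(\HH)$ and have bounded norms. Constants depend only on that bound, on $\theta$, and on the dimension and numbers of channels. Uniformity in the model comes from the Hilbert basis theorem, in the spirit of Bautin's method~\cite{FY}.

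\begin{lemma}\label{Lemma:words}
Let $\cL_0,X_1,\dots,X_\ell$ be linear maps, and let $\varphi$ be a real linear functional on linear maps. Put $X_k(s)=e^{-s\cL_0}X_ke^{s\cL_0}$. For a word $w=(k_1,\dots,k_n)$ and a map $a$, put
\[
F_w(s;a)=\varphi\big(X_{k_n}(s_n)\cdots X_{k_1}(s_1)a\big),\qquad s\in[0,2]^n.
\]
There are an integer $n_0(N,\ell)$ and a Euclidean seminorm $S$ on linear maps such that, with constants independent of $\varphi$:
\begin{enumerate}
\item[(i)] $|\varphi(a)|\le S(a)$ and $S(X_k(s)a)\le CS(a)$ for $s\in[0,2]$. In particular $|F_w|\le C^nS(a)$.
\item[(ii)] For each $a$, some word $w$ of length $n<n_0$ satisfies $\Leb\{s:|F_w(s;a)|<\delta S(a)\}\le C\delta^c$ for all $\delta>0$. For $n=0$, $\Leb$ is a unit point mass.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\chi$ be the characteristic polynomial of $X\mapsto[X,\cL_0]$, of degree $\nu=N^4$. Let $\phi_j$, $0\le j<\nu$, solve $\chi(d/ds)\phi_j=0$ with $\phi_j^{(i)}(0)=\delta_{ij}$ for $i<\nu$. By the Cayley--Hamilton theorem, $X_k(s)=\sum_j\phi_j(s)X_{k,j}$, where $X_{k,j}=X_k^{(j)}(0)$.

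Consider $\ell\nu$ matrices of size $N^2$ whose entries are indeterminates. Their products generate a submodule of a free module of finite rank over the polynomial ring in these entries. This submodule is finitely generated. So for some $n_0$, every product of length $n_0$ is a combination of shorter products with polynomial coefficients. Define $S(a)^2=\sum_b\varphi(ba)^2$, where $b$ runs over all products of fewer than $n_0$ of the $X_{k,j}$, including the empty product. Substituting the $X_{k,j}$ into the polynomial identities gives $S(X_{k,j}a)\le CS(a)$. This proves~(i).

We have $F_w=\sum_{j_1,\dots,j_n}v_{j_1\cdots j_n}\phi_{j_1}(s_1)\cdots\phi_{j_n}(s_n)$. By the definition of $S$, some word of length $n<n_0$ has a coefficient vector with $|v|\ge cS(a)$. It thus suffices to prove that $\Leb\{|F_w|<\delta|v|\}\le C\delta^c$.

For $n=1$, the vector $(F_w,F_w',\dots,F_w^{(\nu-1)})$ solves a linear equation with bounded coefficients and initial value $v$. Its norm is at least $c|v|$, and it is $C|v|$-Lipschitz. So $[0,2]$ splits into a bounded number of intervals, on each of which one of these derivatives has modulus at least $c|v|$. Now apply the classical sublevel estimate~\cite{CCW}: if $|f^{(j)}|\ge1$ on an interval, with $j\ge1$, then $\Leb\{|f|<\delta\}\le C_j\delta^{1/j}$ there. The case $j=0$ is immediate.

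For $n>1$, write $F_w=\sum_j\phi_j(s_n)f_j(s_1,\dots,s_{n-1})$. By induction, one of the $f_j$ has modulus at least $\sqrt\delta|v|$ outside a set of measure $C\delta^c$. Apply the case $n=1$ in the variable $s_n$.
\end{proof}

\begin{lemma}\label{Lemma:gauss}
Let $d\Psi_t=(\cL_0\,dt+\sum_k\cH_k\,dY_k)\Psi_t$ and $\Psi_0=\id$. For $t\le2$, every real linear functional $\psi$ and every $\delta>0$,
\[
\Q\big(|\psi(\Psi_t)|<\delta\,|\EQ\psi(\Psi_t)|\big)\le C\delta^c.
\]
\end{lemma}
\begin{proof}
By Brownian scaling we may take $t=1$. Put $\varphi(a)=\psi(e^{\cL_0}a)$ and $U_s=e^{-s\cL_0}\Psi_s$. Then $dU=\sum_k\cH_k(s)U\,dY_k$, and $\psi(\Psi_1)=\varphi(U_1)$ has mean $\varphi(\id)$. We may assume that this mean is nonzero. Apply Lemma~\ref{Lemma:words} with $X_k=\cH_k$. By~(i) and It\^o's formula, $S(U_s)^2/S(\id)^2$ is a stochastic exponential with bounded coefficients. So $\EQ S(U_s)^{-1}\le C/S(\id)$ for $s\le1$, and for $u\in(0,1/2]$,
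\begin{equation}\label{Eq:S}
\Q\big(S(U_{1-u})<uS(\id)\big)\le Cu.
\end{equation}

Condition on $a=U_{1-u}$, and expand $\varphi(U_1)=\sum_nI_n$ in Wiener chaos. The kernels of $I_n$ are the functions $F_w(s;a)$ with $|w|=n$, on the simplex $1-u<s_1<\dots<s_n<1$ of volume $u^n/n!$. By~(i), $\|I_n\|_{L^2}^2\le(Cu)^nS(a)^2/n!$. By~(ii), some kernel of order $n<n_0$ has modulus at least $cu^CS(a)$ on half of its simplex. For that $n$ we have $\|I_n\|_{L^2}\ge u^bS(a)$, where $b\ge n_0$ is a fixed integer.

Put $P=\sum_{n<2b+4}I_n$. Then
\[
\|P\|_{L^2}\ge u^bS(a),\qquad\|\varphi(U_1)-P\|_{L^2}\le Cu^{b+2}S(a).
\]
The Carbery--Wright inequality~\cite{CW} states that a nonzero polynomial $P$ of degree at most $n$ in Gaussian variables satisfies $\Q(|P|\le\delta\|P\|_{L^2})\le Cn\delta^{1/n}$. It does not depend on the number of variables, so it extends to finite chaos sums. With Chebyshev's inequality, it gives $|\varphi(U_1)|\ge u^{b+1}S(a)$ outside an event of conditional probability $Cu^c$. Combine this with~\eqref{Eq:S} and $S(\id)\ge|\varphi(\id)|$, and take $\delta=u^{b+2}$.
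\end{proof}

From now on $\cL_0=\cL-\sum_k(\cJ_k-\id)$. The corresponding $\Psi_{s,t}$ is the propagator between clicks, and is a positive map. Richness is defined with $n_0=n_0(N,N_J)$.

\begin{lemma}\label{Lemma:rich}
Let $\tau\in\{1,2\}$, $M>0$, $\sigma\in\cS(\HH)$ and $f=\Tr M\Phi_\tau\sigma$. Then
\[
\Q\big((0,\tau]\text{ is rich},\ f<\delta\,\EQ f\big)\le C\delta^c,\qquad\delta>0.
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{Lemma:words} with $X_k=\cJ_k$ and $\varphi(a)=\Tr Me^{\tau\cL_0}a\sigma$. The Dyson series for $e^{\tau\cL}$ and~(i) give $\EQ f\le CS(\id)$. Let $w=(k_1,\dots,k_n)$ be the word given by~(ii) for $a=\id$.

If $(0,\tau]$ is rich, select the earliest clicks $s_1<\dots<s_n$ that spell $w$. At all other clicks use $\cJ_k\sigma'\ge\theta\sigma'$ for $\sigma'\ge0$. With $\mathsf n$ the total number of clicks,
\[
f\ge\theta^{\mathsf n}\Tr\big(M\,\Psi_{s_n,\tau}\cJ_{k_n}\cdots\Psi_{s_1,s_2}\cJ_{k_1}\Psi_{0,s_1}\sigma\big).
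\]
Given the clicks, the $n+1$ factors $\Psi$ are independent. Replace them by their means one at a time, using Lemma~\ref{Lemma:gauss}. For $\delta\le1$, the trace is then at least $\delta^{n+1}F_w(s;\id)$ outside an event of probability $C\delta^c$.

The expected number of tuples of clicks that spell $w$ and satisfy $F_w(s;\id)<\delta S(\id)$ equals the Lebesgue measure of the corresponding set of ordered times. By~(ii), it is at most $C\delta^c$. Finally $\Q(\theta^{\mathsf n}<\delta)\le\delta\,\EQ\theta^{-\mathsf n}\le C\delta$. So on the rich event $f\ge c\delta^{n_0+2}\EQ f$, outside an event of probability $C\delta^c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:anti}]
First take $f=\Tr M\Phi_2\sigma$ and $g=\EQ[f\mid\cF_1]=\Tr Me^{\cL}\Phi_1\sigma$. Put $\varpi=\Q(\mathcal R_2)>0$. On $\{g<\delta\,\EQ f\}$, Markov's inequality shows that $f\ge2\delta\,\EQ f/\varpi$ has conditional probability at most $\varpi/2$ given $\cF_1$. The event $\mathcal R_2$ is independent of $\cF_1$, and it implies that $(0,2]$ is rich. Lemma~\ref{Lemma:rich} therefore gives
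\begin{equation}\label{Eq:half}
\tfrac\varpi2\,\Q(g<\delta\,\EQ g)\le\Q\big(\mathcal R_2,\ f<2\delta\,\EQ f/\varpi\big)\le C\delta^c.
\end{equation}
Now put $g_i=\Tr Me^{(j-i)\cL}\Phi_i\sigma$ for $0\le i\le j$. For $1\le i<j$, apply~\eqref{Eq:half} conditionally on $\cF_{i-1}$, with $e^{(j-i-1)\cL^*}M$ in place of $M$. After decreasing $c$, this gives $\EQ[(g_{i-1}/g_i)^c\mid\cF_{i-1}]\le C$. For $i=j$, Lemma~\ref{Lemma:rich} with $\tau=1$ gives $\EQ[(g_{j-1}/g_j)^c\mathbf 1_{\mathcal R_j}\mid\cF_{j-1}]\le C$. Successive conditioning yields $\EQ[(g_0/g_j)^c\mathbf 1_{\mathcal R_j}]\le C^j$.
\end{proof}

\end{document}
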